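# Interlacing $k$-centra with the medians of subsets in Hilbert spaces and normed planes

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a finite subset $A$ of a real Banach space $X$, let $R_k$ be the infimum, over $x\in X$, of the sum of the $k$ largest distances from $x$ to $A$. Let $M_k$ be the largest Fermat sum of a $k$-point subset of $A$, so that $M_k\le R_k$. We prove that $R_k\le M_{k+1}$ in every Hilbert space and every normed plane, and that this can fail in dimension three. In Hilbert spaces and normed planes it follows that $R_k\le\frac{k}{k-1}M_k$ for $k\ge2$, and the constant is sharp for odd $k$. We also find the exact order of $\sup_A R_k/M_k-1$ in $L_p[0,1]$: it is $k^{-1/2}$ for $p=1$, $k^{-1}$ for $1<p\le2$, and $k^{-1/(p-1)}$ for $2\le p<\infty$.

## 1. Introduction

Let $X\neq\{0\}$ be a real Banach space, and let $A=\{a_1,\dots,a_n\}\subset X$ have cardinality $\#A=n$ and diameter $\delta(A)$. For $1\le k\le n$, write $r_k(A,x)$ for the mean of the $k$ largest of the numbers $\|a_i-x\|$, and put $r_k(A)=\inf_x r_k(A,x)$. The minimizers are the *$k$-centra* of $A$. The extreme cases are the Chebyshev radius $r(A)=r_1(A)$ and the number $\mu(A)=r_n(A)$, whose minimizers are the medians.

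Papini and Puerto [10] observed that finding $r_k(A)$ amounts to solving $\binom nk$ Fermat problems. Each problem is constrained to the region where its $k$ points are the farthest ones, and the unconstrained median need not lie there. We ask how much the *unconstrained* problems say about $r_k(A)$. Set

$$R_k(A)=k\,r_k(A),\qquad M_k(A)=\max_{B\subset A,\ \#B=k}\ \inf_{x\in X}\sum_{a\in B}\|a-x\|.$$

Then $M_k(A)\le R_k(A)$. For $k\ge2$ we measure the gap by

$$G_k(X)=\sup\{R_k(A)/M_k(A):\ A\subset X\text{ finite},\ \#A\ge k\}.$$

Since $M_2(A)=\delta(A)$ and $r_2(A)=r(A)$ [10, Theorem 3.2], $G_2(X)$ is the finite Jung constant. Comparing $2r_k(A)$ with $\delta(A)$ gives that same constant for every $k$ [10, Theorem 3.7]. The constants $G_k(X)$, in contrast, depend on $k$.

Our main result (Theorems 3.1 and 3.2) is that, in a Hilbert space of any dimension and in any normed plane, the two sequences *interlace*:

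$$M_1\le R_1\le M_2\le R_2\le\dots\le R_{n-1}\le M_n=R_n. \tag{1}$$

This is a Helly-type statement with no error term. Suppose that any $k+1$ points of $A$ can be joined to some point by segments of total length at most $L$. Then there is a single point to which any $k$ points of $A$ can be joined with total length at most $L$.

From (1) we obtain the exact value of $G_k$ in these spaces for odd $k$ (Theorem 3.3). We then bound $G_k(X)$ when $X$ has a modulus of convexity of power type (Theorem 3.4), and find the order of $G_k(L_p)-1$ for $1\le p<\infty$ (Theorem 3.5).

We have not found (1), or $G_k$ for $k\geq 3$, in the literature. The closest results are the following.

- Henk's extension of Jung's theorem gives, in Euclidean space, a $k$-point subset $B$ with $r(A)\le\sqrt{k/(k-1)}\,r(B)$; see [7,3]. It does not apply here, because $\mu(B)$ may be much smaller than $r(B)$.
- Dimension-free Helly theorems have an error term, of sharp order $k^{-1/2}$ in Hilbert space [1,8].
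- Cevallos, Eisenbrand and Zenklusen [4,5] use a convex relaxation and exchanges of points to choose $k$ points with a nearly maximal sum of mutual distances, for distances of negative type. We use both devices, but that sum determines $\mu(B)$ only up to a constant factor.

## 2. Preliminary results

Recall that $r_k(A)$ is nonincreasing in $k$. Also $G_k(X)\le k$, because $R_k(A)\le k\delta(A)$ and $\delta(A)\le M_k(A)$ for $k\ge2$. Put

$$W_k=\Big\{w\in[0,1]^n:\sum_i w_i=k\Big\},\qquad \Phi(w)=\inf_{x\in X}\sum_i w_i\|a_i-x\|.$$

Thus $M_k(A)$ is the maximum of $\Phi$ over the 0–1 vectors in $W_k$.

**Proposition 2.1.** *We have $R_k(A)=\max_{W_k}\Phi$. If $k<n$ and some maximizer has at most $k+1$ nonzero coordinates, then $R_k(A)\le M_{k+1}(A)$.*

**Proof.** We have $kr_k(A,x)=\max_{w\in W_k}\sum_i w_i\|a_i-x\|$. The sum is continuous, affine in $w$ and convex in $x$, and $W_k$ is compact and convex. So the minimax theorem [13] gives the first claim. The second holds because $\Phi$ is nondecreasing in each coordinate. □

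**Proposition 2.2.** *Let $X$ be reflexive, and let $w$ be a maximizer of $\Phi$ on $W_k$ which is not a 0–1 vector. Put*

$$F=\{i:w_i=1\},\qquad I=\{i:0<w_i<1\},\qquad \ell=\sum_{i\in I}w_i=k-\#F.$$

*After a translation and a dilation of $A$, the following hold.*

(a) *$\|a_i\|=1$ for $i\in I$, $\|a_i\|\ge1$ for $i\in F$, and $R_k(A)=\ell+\sum_{F}\|a_i\|$.*

(b) *There are norm-one functionals $f_i$, $i\in F\cup I$, with $f_i(a_i)=\|a_i\|$ and $\sum w_if_i=0$.*

(c) *For every $C\subset I$ and $x\in X$,*

$$\sum_{i\in F\cup C}\|a_i-x\|\ \ge\ R_k(A)+\sum_{i\in C}\|a_i-x\|-\sum_{i\in I}w_i\big(1-f_i(x)\big). \tag{2}$$

**Proof.** A $k$-centrum exists [10, Proposition 2.3]; translate it to $0$. Then

$$R_k(A)=\Phi(w)\le\sum_i w_i\|a_i\|\le kr_k(A,0)=R_k(A),$$

so both inequalities are equalities.

The second equality says that $w$ maximizes a linear function on $W_k$. Hence $\|a_i\|\ge\|a_j\|$ whenever $w_i>0$ and $w_j<1$. In particular, the points indexed by $I$ have a common norm. It is positive because $\#I\ge2$, and a dilation gives (a).

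The first equality says that $0$ minimizes $x\mapsto\sum w_i\|a_i-x\|$. The sum rule for subdifferentials gives (b). Finally,

$$\sum_F\|a_i-x\|\ge\sum_F\big(\|a_i\|-f_i(x)\big)=R_k(A)-\ell+\sum_Iw_if_i(x),$$

which gives (c). □

In a Hilbert space, write $v^*=v/\|v\|^2$ for $v\ne0$. Expanding the squares gives the classical identity for inversion,

$$\|z-v\|^2-\|v\|^2\|z-v^*\|^2=(1-\|v\|^2)(\|z\|^2-1). \tag{3}$$

**Lemma 2.1.** *Let $X$ be a Hilbert space, $b=\sum\lambda_iu_i$ a finite convex combination, $c\in X$ and $0<\theta<1$. If $\|u_i-b\|\ge\theta\|u_i-c\|$ for every $i$, then*

$$\sum_i\lambda_i\|u_i-y\|\ge\theta\|c-y\|\quad\text{for every }y\in X.$$

**Proof.** If $b=c$, use the triangle inequality. Otherwise, after a translation and a dilation, $b=\theta e$ and $c=e/\theta=b^*$ for a unit vector $e$. By (3) with $v=b$, the inequality $\|z-b\|\ge\theta\|z-c\|$ is equivalent to $\|z\|\ge1$. Thus $\|u_i\|\ge1$ for all $i$.

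If $\|y\|\ge1$, then $\sum\lambda_i\|u_i-y\|\ge\|b-y\|\ge\theta\|c-y\|$.

If $0<\|y\|<1$, then (3) with $v=y$ gives $\|u_i-y\|\ge\|y\|\,\|u_i-y^*\|$. Therefore

$$\sum_i\lambda_i\|u_i-y\|\ge\|y\|\,\|b-y^*\|=\|b\|\,\|y-b^*\|=\theta\|y-c\|.$$

The case $y=0$ follows by continuity. □

The next lemma is needed only for Theorems 3.4 and 3.5. It describes the pivotal rounding of Deville and Tillé [6]; see also [14]. Here $e_1,\dots,e_N$ is the standard basis of $\mathbb R^N$.

**Lemma 2.2.** *Let $w\in[0,1]^N$ have integer sum $\ell$. There is a martingale $w=z^0,z^1,\dots,z^N=z$ in $[0,1]^N$, on a finite probability space, such that $z$ is a 0–1 vector and:*

(a) *$z^t-z^{t-1}=\xi_t(e_t-e_{i_t})$, where $i_t$ is determined before step $t$, $\xi_t$ has conditional mean zero, $|\xi_t|\le1$, and $\sum_t\mathbb E|\xi_t|\le2\ell$;*

(b) *$|\sum_{i\le t}(z_i-w_i)|\le1$ for every $t$;*

(c) *$\operatorname{Var}\sum_{i\in S}z_i\le\sum_{i\in S}w_i$ for every set $S$ of indices.*

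**Proof.** Inductively, before step $t$ the $t$th coordinate still equals $w_t$, and at most one earlier coordinate is not an integer. If there is none, put $i_t=t$ and $\xi_t=0$. Otherwise let $i_t$ be its index and $\alpha$ its value. Choose $\xi_t$ with mean zero and with values in

$$\{\min(\alpha,1-w_t),\ -\min(1-\alpha,w_t)\}.$$

After this step, at least one of the two coordinates involved is an integer. The sum of all coordinates stays equal to $\ell$, so in the end all of them are integers. Moreover, $\mathbb E|\xi_t|=2\mathbb E\,\xi_t^-\le2w_t$. This proves (a).

After step $t$, the first $t$ coordinates have sum $w_1+\dots+w_t$, and at most one of them changes later. This proves (b).

For $i\ne j$, the conditional expected increment of $z^t_iz^t_j$ is either $0$ or minus the conditional expectation of $\xi_t^2$. Hence $\mathbb Ez_iz_j\le w_iw_j$, which gives (c). □

## 3. General results on $k$-centra and medians

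We begin with the interlacing theorem.

**Theorem 3.1.** *If $X$ is a Hilbert space, then $R_k(A)\le M_{k+1}(A)$ for every finite $A\subset X$ and every $1\le k<\#A$.*

**Proof.** Let $w$ maximize $\Phi$ on $W_k$. By Proposition 2.1 we may assume that $w$ has more than $k+1$ nonzero coordinates. In the setting of Proposition 2.2 this means $\#I>\ell+1$. Also $f_i=\langle a_i,\cdot\rangle$ for $i\in I$.

Among the sets $C\subset I$ with $\#C=\ell+1$, choose one minimizing the norm of

$$s=\sum_{i\in C}a_i-\sum_{i\in I}w_ia_i.$$

Put $m=\sum_{I\setminus C}w_j>0$, so that $\sum_C(1-w_i)=m+1$. Consider the convex combinations

$$b=\frac1{m+1}\sum_{i\in C}(1-w_i)a_i,\qquad c=\frac1m\sum_{j\in I\setminus C}w_ja_j.$$

Then $s=(m+1)b-mc$.

Let $i\in C$ and $j\in I\setminus C$. By minimality, and since $\|a_i\|=\|a_j\|=1$,

$$0\le\|s-a_i+a_j\|^2-\|s\|^2=2\langle s-a_i,\,a_j-a_i\rangle.$$

Averaging over $j$ with weights $w_j/m$ gives $\langle s-a_i,c-a_i\rangle\ge0$. Since $s-a_i=(m+1)(b-a_i)-m(c-a_i)$, this reads

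$$(m+1)\langle b-a_i,\,c-a_i\rangle\ge m\|c-a_i\|^2.$$

Consequently $\|a_i-b\|\ge\frac m{m+1}\|a_i-c\|$ for all $i\in C$, and Lemma 2.1 applies with $\theta=m/(m+1)$.

Let $x\ne0$. By (3), $\|a_i-x\|=\|x\|\,\|a_i-x^*\|$ for $i\in C$. The lemma, with $y=x^*$, therefore gives

$$\sum_{i\in C}(1-w_i)\|a_i-x\|\ge m\|x\|\,\|x^*-c\|\ge m\langle x^*-c,x\rangle=\sum_{j\in I\setminus C}w_j\big(1-\langle a_j,x\rangle\big).$$

Add the inequalities $w_i\|a_i-x\|\ge w_i(1-\langle a_i,x\rangle)$ for $i\in C$. We get

$$\sum_{i\in C}\|a_i-x\|\ge\sum_{i\in I}w_i\big(1-f_i(x)\big),$$

and this also holds for $x=0$. By (2), $\sum_{F\cup C}\|a_i-x\|\ge R_k(A)$ for every $x$. Since $\#(F\cup C)=k+1$, the proof is complete. □

**Remark 3.1.** Using only norming functionals, one would lose a term proportional to the norm of $s$. In general this norm cannot be bounded independently of both $k$ and the dimension; see [2,11] for such subset sums. The proof above never bounds $\|s\|$.

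Next we turn to arbitrary norms in low dimension.

**Theorem 3.2.** *If $\dim X\le2$, then $R_k(A)\le M_{k+1}(A)$ for every finite $A\subset X$ and every $1\le k<\#A$.*

**Proof.** We first find a maximizer of $\Phi$ with at most three non-integer coordinates. Suppose that $w$ is a maximizer which is not a 0–1 vector, and apply Proposition 2.2. Consider the nonempty polytope of all $v\in[0,1]^I$ with

$$\sum_Iv_i=\ell,\qquad \sum_Iv_if_i=\sum_Iw_if_i.$$

These are at most three scalar equations, so a vertex $v$ has at most three non-integer coordinates. Replace $w_i$ by $v_i$ for $i\in I$. The new vector $w'$ satisfies

$$\sum w'_i\|a_i-x\|\ge\sum w_i'\big(\|a_i\|-f_i(x)\big)=R_k(A)\quad\text{for all }x,$$

so it is again a maximizer. Call it $w$.

By Proposition 2.1, the only case left is that $w$ has $k-1$ coordinates equal to $1$ and three non-integer ones, say $w_1+w_2+w_3=1$. Put $d_i=\|a_i-x\|$ and $D_{ij}=\|a_i-a_j\|$. We claim that, after a relabelling independent of $x$,

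$$w_1d_1+w_2d_2+w_3d_3\le d_1+d_2\quad\text{for all }x. \tag{4}$$

Suppose that one weight, say $w_1$, is at least $1/2$. Label the others so that $w_3D_{13}\le w_2D_{12}$. Then

$$w_3d_3\le w_3d_1+w_3D_{13}\le w_3d_1+w_2(d_1+d_2).$$

So the left side of (4) is at most $d_1+2w_2d_2\le d_1+d_2$.

Suppose instead that all three weights are below $1/2$. Label the points so that $D_{12}$ is the largest of the three distances. Then $d_3\le d_i+(d_1+d_2)$ for $i=1,2$. Multiply these inequalities by $\frac12-w_i$ and add; the multipliers have sum $w_3$. The left side of (4) is then at most $(\frac12+w_3)(d_1+d_2)\le d_1+d_2$.

By (4), the $k-1$ points of weight $1$, together with $a_1$ and $a_2$, have Fermat sum at least $\Phi(w)=R_k(A)$. □

The bound on the dimension cannot be raised.

**Proposition 3.1.** *There is a three-dimensional space containing an eight-point set $A$ with $R_5(A)>M_6(A)$.*

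**Proof.** On $\mathbb R^3$ put $\sigma(x)=x_1+x_2+x_3$ and

$$\|x\|=\max\{|x_1|,|x_2|,|x_3|,5|\sigma(x)|\}.$$

Let $\mathbf 1=(1,1,1)$. For large $T$, let $A$ consist of

$$a_0=3\cdot\mathbf 1,\quad a_j=8e_j,\quad b_0=-\tfrac T{15}\mathbf 1,\quad b_j=\tfrac T2(3e_j-\mathbf 1)\qquad(j=1,2,3).$$

We have $\|b_0-x\|\ge T+5\sigma(x)$ and $\|b_j-x\|\ge T-x_j$. Hence

$$\sum_{j=0}^3\|b_j-x\|\ge4T+4\sigma(x),$$

with equality for fixed $x$ and all large $T$. Also $\|a_0-x\|\ge45-5\sigma(x)$ and $\|a_j-x\|\ge8-x_j$.

Give weight $1$ to each $b_j$, weight $11/14$ to $a_0$, and weight $1/14$ to each of $a_1,a_2,a_3$. The terms in $\sigma(x)$ cancel, and Proposition 2.1 gives

$$R_5(A)\ge4T+37+\tfrac1{14}.$$

Now consider a six-point subset. If it omits some $b_j$, its sum of distances to $0$ is at most $3T+165$. Otherwise, by symmetry, its two remaining points are $\{a_0,a_1\}$ or $\{a_1,a_2\}$. In the first case, $x=a_1$ gives the sum $4T+32+5$. In the second, $x=(4,4,-\frac45)$ gives $4T+\frac{144}5+8$. So $M_6(A)\le4T+37$ for large $T$. □

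We now apply these results to the constants $G_k$.

**Theorem 3.3.** (a) *For every $X$ and every odd $k\ge3$, we have $G_k(X)\ge k/(k-1)$.*

(b) *If $X$ is a Hilbert space or $\dim X\le2$, then $G_k(X)\le k/(k-1)$ for all $k\ge2$, with equality for odd $k$.*

(c) *If $X$ is a Hilbert space of dimension at least two, then $G_k(X)=1+1/k+O(k^{-3/2})$ as $k\to\infty$.*

**Proof.** The numbers $R_k$ and $M_k$ make sense for families with repeated points, and they depend continuously on the points. So repetitions are allowed when proving lower bounds.

(a) Take a unit vector $e$, and repeat each of $e$ and $-e$ exactly $(k+1)/2$ times. Then $R_k\ge k\mu=k$, while $M_k=k-1$.

(b) By Theorems 3.1 and 3.2,

$$R_k(A)\le kr_{k-1}(A)=\tfrac k{k-1}R_{k-1}(A)\le\tfrac k{k-1}M_k(A).$$

Equality for odd $k$ follows from (a).

(c) By (b), we only need a lower bound for even $k\ge4$. Let $e,v$ be orthonormal. Repeat each of $\pm e$ exactly $k/2$ times, with weight $(k-1)/k$ on each copy, and add $\sqrt k\,v$ with weight $1$. If $t=\langle x,v\rangle$, the weighted sum of the distances to $x$ is at least

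$$(k-1)\sqrt{1+t^2}+\sqrt k-t\ \ge\ \sqrt{k(k-2)}+\sqrt k.$$

A subfamily of $k$ points omits either $\sqrt k\,v$ or one copy of $\pm e$. Testing at $0$ or at $\mp e$, respectively, gives $M_k\le\max\{k,\,k-2+\sqrt{k+1}\}$. Therefore

$$G_k(X)\ge\frac{\sqrt{k(k-2)}+\sqrt k}{k-2+\sqrt{k+1}}=1+\frac1k+O(k^{-3/2}).\qquad\square$$

**Remark 3.2.** The Jung constant of Euclidean space increases with the dimension. For odd $k$, on the other hand, all Hilbert spaces and all normed planes have the same $G_k$, and it is the least value possible in any Banach space.

For the next result, assume that for some $q\ge2$ and $\kappa>0$,

$$\|u+v\|\le2-\kappa\|u-v\|^q\quad\text{for all unit vectors }u,v\in X. \tag{5}$$

Then $X$ is reflexive, and $X^*$ has modulus of smoothness of power type $q'=q/(q-1)$ [9, §1.e]. By Pisier's inequality [12], every finite martingale difference sequence $(g_t)$ in $X^*$ satisfies

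$$\mathbb E\Big\|\sum_tg_t\Big\|^{q'}\le K\sum_t\mathbb E\|g_t\|^{q'}. \tag{6}$$

Here and in the next proof, $K$ denotes varying constants that depend only on $\kappa$ and $q$.

**Theorem 3.4.** *If $X$ satisfies (5), then $G_k(X)\le1+Kk^{-1/(q-1)}$ for all $k\ge2$.*

**Proof.** If a 0–1 vector maximizes $\Phi$, then $R_k(A)=M_k(A)$. So assume the setting of Proposition 2.2, and put $r=r_k(A)\ge1$. Uniform convexity gives no gain along the line $\mathbb Ra_i$. We shall therefore round $w$ so that the error is bounded in the direction of a most central such line.

*Step 1: choice of the subset.* On the unit sphere use the pseudometric $d(u,v)=\min\{\|u-v\|,\|u+v\|\}$, and write $d_{ij}=d(a_i,a_j)$ for $i,j\in I$. Among the points $a_j$, $j\in I$, choose $u$ minimizing $\sum_Iw_id(a_i,u)$. Define

$$Q(y)=\frac1\ell\sum_{i,j\in I}y_iy_jd_{ij}-\sum_{i\in I}y_id(a_i,u).$$

The choice of $u$ gives $Q(w)\ge0$.

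Order $I$ so that the numbers $f_i(u)\in[-1,1]$ are nondecreasing, and apply Lemma 2.2 to $(w_i)_{i\in I}$. Put

$$s=\sum_I(z_i-w_i)f_i=\sum_t\xi_t(f_t-f_{i_t}).$$

Summation by parts and Lemma 2.2(b) give $|s(u)|\le2$ for every outcome. By (6) and Lemma 2.2(a), $\mathbb E\|s\|^{q'}\le K\ell$.

Moreover,

$$Q(z^t)-Q(z^{t-1})=\gamma_t\xi_t-\frac2\ell\,d_{t\,i_t}\,\xi_t^2,$$

where $\gamma_t$ is determined before step $t$ and $|\gamma_t|\le6$. The terms $\gamma_t\xi_t$ are orthogonal, and $\sum_t\mathbb E\xi_t^2\le2\ell$. Hence $\mathbb E|Q(z)-Q(w)|\le6\sqrt{2\ell}+8$.

By Markov's inequality, some outcome satisfies

$$|s(u)|\le2,\qquad\|s\|\le K\ell^{1/q'},\qquad Q(z)\ge-K\sqrt\ell. \tag{7}$$

Fix this outcome. Let $C=\{i\in I:z_i=1\}$ and $B=\{a_i:i\in F\cup C\}$. Then $\#C=\ell$ and $\#B=k$.

*Step 2: the linear error.* Let $x=\rho v$ be a median of $B$, with $\|v\|=1$ and $\rho\ge0$. Since $\sum_{a\in B}\|a\|=kr$, comparison with the origin gives $\rho\le2r$. By (2),

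$$M_k(A)\ge R_k(A)-s(x)+\sum_{i\in C}h_i,\qquad h_i=\|a_i-x\|-1+f_i(x). \tag{8}$$

Put $\eta=\frac1\ell\sum_Cd(a_i,v)$ and $\tau=\rho\eta/r$. The triangle inequality gives $\ell^{-2}\sum_{i,j\in C}d_{ij}\le2\eta$. So, by (7),

$$d(u,v)\le\eta+\frac1\ell\sum_{i\in C}d(a_i,u)\le3\eta+K\ell^{-1/2}.$$

It follows that

$$s(x)\le\rho\big(2+\|s\|\,d(u,v)\big)\le Kr\big(1+\ell^{1/q'}\tau+\ell^{1/q'-1/2}\big). \tag{9}$$

*Step 3: the gain from convexity.* Let $i\in C$ and $\lambda=\|a_i-x\|\le3r$. If $\lambda>0$, put $y=(a_i-x)/\lambda$. By (5),

$$1+f_i(y)\le\|a_i+y\|\le2-\kappa\|a_i-y\|^q.$$

Therefore

$$h_i=\lambda\big(1-f_i(y)\big)\ge\kappa\lambda^{1-q}\|x-(1-\lambda)a_i\|^q\ge\kappa(3r)^{1-q}\operatorname{dist}(x,\mathbb Ra_i)^q.$$

The final bound is trivial if $\lambda=0$.

For real $\alpha$ we have $|1-|\alpha||\le\|v-\alpha a_i\|$, and hence $d(a_i,v)\le2\|v-\alpha a_i\|$. Thus $\operatorname{dist}(x,\mathbb Ra_i)\ge\rho\,d(a_i,v)/2$. Jensen's inequality now gives

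$$\sum_{i\in C}h_i\ge\kappa' r\ell\tau^q,\qquad \kappa'=\kappa\,3^{1-q}2^{-q}. \tag{10}$$

*Step 4: conclusion.* By Young's inequality,

$$K\ell^{1/q'}\tau-\kappa'\ell\tau^q\le K\ell^{1-1/(q-1)}.$$

Also $0\le 1/q'-1/2\le1-1/(q-1)$, and $\ell\le k$. So (8)–(10) yield

$$R_k(A)-M_k(A)\le Kr\,k^{1-1/(q-1)}=Kk^{-1/(q-1)}R_k(A).$$

This proves the theorem for $k$ large in terms of $\kappa$ and $q$. For the remaining $k$, use $G_k(X)\le k$. □

Our last theorem shows, in particular, that this exponent cannot be improved.

**Theorem 3.5.** *Let $1\le p<\infty$. Up to positive factors depending only on $p$, for all $k\ge2$,*

$$G_k(L_p[0,1])-1\ \asymp\ \begin{cases}k^{-1/2},&p=1,\\ k^{-1},&1<p\le2,\\ k^{-1/(p-1)},&2\le p<\infty.\end{cases}$$

**Proof.** *Upper bounds.* For $p>1$, the space $L_p$ satisfies (5) with $q=\max\{2,p\}$ [9], so Theorem 3.4 applies.

Let $p=1$. Write $y(S)=\sum_{i\in S}y_i$ and $S_{\omega,t}=\{i:a_i(\omega)>t\}$. For $y\in W_k$ we have

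$$\Phi(y)=\int_0^1\!\!\int_{\mathbb R}\min\{y(S_{\omega,t}),\,k-y(S_{\omega,t})\}\,dt\,d\omega. \tag{11}$$

Indeed, $\sum_iy_i|a_i(\omega)-x(\omega)|$ is the integral over $t$ of $y(S_{\omega,t})$ for $t\ge x(\omega)$, and of $k-y(S_{\omega,t})$ for $t<x(\omega)$. The pointwise weighted median

$$x(\omega)=\inf\{t:y(S_{\omega,t})\le k/2\}$$

selects the smaller value for every $t$, and it belongs to $L_1$.

Apply Lemma 2.2 to a maximizer $w$. Fix $S$; passing to the complement, assume $m=w(S)\le k/2$. Put $Y=z(S)$. Then $\mathbb EY=m$, $\operatorname{Var}Y\le m$, and

$$\min\{Y,k-Y\}=Y-2(Y-k/2)^+.$$

If $m\ge k/4$, then $\mathbb E(Y-k/2)^+\le\frac12\mathbb E|Y-m|\le\frac12\sqrt m\le m/\sqrt k$.

If $m<k/4$, then $(Y-k/2)^+\le(Y-m)^2/k$, which has expectation at most $m/k$.

In both cases $\mathbb E\min\{Y,k-Y\}\ge(1-2/\sqrt k)m$. By (11),

$$M_k(A)\ge\mathbb E\Phi(z)\ge(1-2/\sqrt k)R_k(A).$$

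Together with $G_k\le k$, this gives the upper bound.

*Lower bounds for $1\le p\le2$.* Let $A_n$ consist of $n$ Rademacher functions $\varepsilon_i$. Pointwise, the minimum of $\sum_i|\varepsilon_i-x|$ over real $x$ is $n-|\sum_i\varepsilon_i|$. Since $\|\cdot\|_p\ge\|\cdot\|_1$, we get

$$r_k(A_n)\ge\mu(A_n)\ge1-n^{-1/2}.$$

Let $B\subset A_n$ have $k$ points and centroid $\bar\varepsilon$. Testing at $\bar\varepsilon$ and using $\|\cdot\|_p\le\|\cdot\|_2$ gives $\mu(B)\le(1-1/k)^{1/2}$. For $p=1$, Khintchine's inequality gives

$$\mu(B)=1-\|\bar\varepsilon\|_1\le1-(3k)^{-1/2}.$$

Now let $n\to\infty$.

*Lower bound for $p\ge2$.* Let $A_n$ consist of disjointly supported unit vectors $a_1,\dots,a_n$. The sum of their norming functionals has norm $n^{1-1/p}$, and a median of $A_n$ has norm at most $2$. Hence

$$r_k(A_n)\ge\mu(A_n)\ge1-2n^{-1/p}.$$

Given a $k$-point subset $B$, take $t=(2k)^{-1/(p-1)}$ and $x=t\sum_{a\in B}a$. For $a\in B$,

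$$\|a-x\|^p=(1-t)^p+(k-1)t^p\le1-t/2.$$

Thus $\mu(B)\le1-t/(2p)$. Again let $n\to\infty$. □

## 4. Concluding remarks

Interlacing implies $G_k\le k/(k-1)$, so Theorem 3.5 shows that (1) fails in $L_1$ and in $L_p$ for $2<p<\infty$. The next remark excludes a further range.

**Remark 4.1.** Interlacing also fails in $L_p$ for $1<p<3/2$. In the Rademacher example, test at $x=\bar\varepsilon/(p-1)$. Pointwise,

$$\frac1k\sum_{\varepsilon\in B}|\varepsilon-x|^p=\frac{1+\bar\varepsilon}2|1-x|^p+\frac{1-\bar\varepsilon}2|1+x|^p=1-\frac{p\,\bar\varepsilon^{\,2}}{2(p-1)}+O(|\bar\varepsilon|^3).$$

Since $\int\bar\varepsilon^{\,2}=1/k$ and $\int|\bar\varepsilon|^3=O(k^{-3/2})$, it follows that

$$\liminf_k k\,(G_k(L_p)-1)\ge\frac1{2(p-1)}>1.$$

**Remark 4.2.** Reflexivity alone does not give $G_k(X)\to1$. We use the simplex example of [3, Section 4.2]. Let $Y_n=\{x\in\ell_\infty^n:\sum x_i=0\}$ and $a_i=e_i-\frac1n\mathbf 1$. Looking at the $i$th coordinate of $a_i-x$ gives $\sum_i\|a_i-x\|\ge n-1$ for all $x\in Y_n$.

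Given $k$ indices with $2\le k\le n/2$, let $y$ equal $1/2$ at these indices and $(1-k/2)/(n-k)$ elsewhere. Then $y-\frac1n\mathbf 1$ belongs to $Y_n$ and is at distance $1/2$ from the corresponding $k$ points. So $G_k(Y_n)\ge2-2/n$.

Each $Y_n$ is norm-one complemented in the $\ell_2$-sum $X$ of these spaces. Hence $X$ is reflexive and $G_k(X)\ge2$ for all $k\ge2$.

Two questions are left open. We do not know whether (1) holds in $L_p$ for $3/2\le p<2$. For even $k\ge4$ we have found the asymptotic behaviour of $G_k$ in Hilbert spaces of dimension at least two, but not its exact value.

## References

[1] K. Adiprasito, I. Bárány, N.H. Mustafa, T. Terpai, Theorems of Carathéodory, Helly, and Tverberg without dimension, Discrete Comput. Geom. 64 (2020) 233–258.

[2] G. Ambrus, I. Bárány, V. Grinberg, Small subset sums, Linear Algebra Appl. 499 (2016) 66–78.

[3] R. Brandenberg, S. König, No dimension-independent core-sets for containment under homothetics, Discrete Comput. Geom. 49 (2013) 3–21.

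[4] A. Cevallos, F. Eisenbrand, R. Zenklusen, Max-sum diversity via convex programming, arXiv:1511.07077.

[5] A. Cevallos, F. Eisenbrand, R. Zenklusen, Local search for max-sum diversification, arXiv:1607.04557.

[6] J.-C. Deville, Y. Tillé, Unequal probability sampling without replacement through a splitting method, Biometrika 85 (1998) 89–101.

[7] M. Henk, A generalization of Jung's theorem, Geom. Dedicata 42 (1992) 235–240.

[8] G. Ivanov, V. Kadets, Optimality of no-dimensional bounds in Banach spaces, arXiv:2607.04093.

[9] J. Lindenstrauss, L. Tzafriri, Classical Banach Spaces II, Springer, Berlin, 1979.

[10] P.L. Papini, J. Puerto, Averaging the $k$ largest distances among $n$: $k$-centra in Banach spaces, J. Math. Anal. Appl. (2004), doi:10.1016/j.jmaa.2003.11.011.

[11] D. Pinasco, Small subset sums in Euclidean space: the sharp constant and its extremal families, arXiv:2611.39059.

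[12] G. Pisier, Martingales with values in uniformly convex spaces, Israel J. Math. 20 (1975) 326–350.

[13] M. Sion, On general minimax theorems, Pacific J. Math. 8 (1958) 171–176.

[14] A. Srinivasan, Distributions on level-sets with applications to approximation algorithms, in: Proc. 42nd IEEE Symp. on Foundations of Computer Science, 2001, pp. 588–597.
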